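# Randomized Smoothing at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2020) showed that against a sufficiently symmetric adversary, the best smoothing noise has Wulff Crystal level sets. Their theorem concerns inputs on which the base classifier is right with probability $\rho$ just above $1/2$. Large radii, however, come from $\rho$ near $1$. How much more can a better noise certify there?

We answer this for every norm, up to a factor that is independent of the dimension and polynomial in $\log\log\frac1{1-\rho}$. Put $p=\log\frac1{1-\rho}$, with $1\le p\le d$. (1) We define the *$L_p$ Wulff Crystal* of a norm. Noise with these level sets certifies a radius given by a simple formula in the crystal's volume. (2) Our main result is that no additive noise of the same generalized variance exceeds this formula by more than a factor $O((1+\log p)^2)$, even with the exact Neyman–Pearson certificate. (3) We construct norms for which the formula is exceeded by a factor $\Omega(\log p)$. The same crystals give near-optimal additive noise for $(\epsilon,\delta)$-differential privacy under any sensitivity norm.

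## 1 Introduction

Randomized smoothing classifies an input by a vote over noisy copies of it (Lécuyer et al., 2019; Cohen et al., 2019). The certified radius depends on the adversary's norm, the noise, and the confidence $\rho$ of the vote. Yang et al. (2020) found the best shape of noise in the limit $\rho\to1/2$, and noted that their theorem does not reach other confidences.

The answer does change with $\rho$. Against an $\ell_1$ adversary the Wulff Crystal is a cube. At unit variance, cubical noise certifies only a bounded radius for all $p\le d$ (Remark B.2), while Laplace noise certifies a radius of order $p$. Could some other noise do much better still? And what happens for a general norm, with unit ball $B\subset\mathbb R^d$?

1. We extend the Wulff Crystal to a family $W_p(B)$. Noise of this shape and unit size certifies radius of order at least $p/\kappa_p(B)$, where $\kappa_p(B)=d\,\mathrm{Vol}(W_p(B))^{1/d}$ (Theorem 4.3).
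2. We prove that no noise of unit size certifies more than $C(1+\log p)^2\,p/\kappa_p(B)$ (Theorem 5.1). The noise need not be log-concave, smooth or symmetric, and the norm is arbitrary. See Table 1.
3. We show that a factor $\log p$ in this bound is necessary (Theorem 5.2).

| Adversary | Standard Gaussian | Best noise, within $O((1+\log p)^2)$ |
|---|---|---|
| $\ell_s$, $1\le s\le2$ | $\sqrt p$ | $p^{1/s}$ |
| $\ell_s$, $2\le s\le\infty$ | $\sqrt p\,d^{1/s-1/2}$ | $\sqrt p\,d^{1/s-1/2}$ |
| Nuclear norm, $n\times n$ | $\sqrt p$ | $\max(\sqrt p,\ p/\sqrt n)$ |

*Table 1. Order of the certified radius at confidence $1-e^{-p}$ and unit variance, for $1\le p\le d$.*

## 2 Related Works

**Optimal smoothing noise.** The closest work is Yang et al. (2020). They minimize the infinitesimal growth of measure at $\rho=1/2$, for vertex-transitive $B$ and prescribed level-set volumes. Their cotype bound applies only when $\rho-1/2$ is below a small constant. Blum et al. (2020) and Kumar et al. (2020) establish the decay with dimension for $\ell_s$, $s>2$. The latter also track the confidence, for restricted families of noise. We know of no earlier near-tight dependence on $\rho$ for general norms and general noise.

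**Differential privacy.** Hardt and Talwar (2010) introduced the $K$-norm mechanism and volume lower bounds for $\delta=0$. For $\delta>0$ and general bodies, Edmonds et al. (2020) and Nikolov and Tang (2023) show that Gaussian noise is nearly optimal, with a gap of $\sqrt{\log(1/\delta)}$. They use other error measures, and the latter cover all unbiased mechanisms. Steinke and Ullman (2016) obtain the dependence on $\delta$ for the cube. For additive noise measured by generalized variance, our gap is $O((\log\log(1/\delta))^2)$ for every symmetric body.

**Convex geometry and information.** The bodies $Z_p(\mu)$ below are the $L_p$ centroid bodies of Lutwak and Zhang (1997). The variation in Lemma A.1 is the one behind $L_p$ mixed volumes (Lutwak, 1993). Our resampling lemma is related to the entropy inequality of Kaimanovich and Vershik (1983). Bounding a Gaussian width through posterior samples at many scales also underlies the recent Bayesian proofs of the majorizing measure and Bernoulli theorems (Zadik, 2026; Liu and Zadik, 2026). Those proofs work with explicit channels, whereas we know only that our noise has a certificate. The transport step follows Cordero-Erausquin (2002).

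## 3 Randomized Smoothing

Throughout, $B\subset\mathbb R^d$ is an origin-symmetric convex body, and $q$ is a probability density with finite covariance $\Sigma_q$. We write $|x|$ for the Euclidean norm, $h_K$ for the support function of $K$, and $\|\cdot\|_K$ for the norm with unit ball $K$. The letters $c,C$ denote positive universal constants that may change from line to line.

As in Yang et al., the *growth function* and the *certified radius* are
$$\mathcal G_q(t,v)=\sup_{q(U)\le t}q(U-v),$$
$$R(q,B,\rho)=\sup\{R:\ \mathcal G_q(1-\rho,v)<\tfrac12\text{ for all }v\in RB\}.$$
This is the exact Neyman–Pearson certificate computed from $\rho$.

Dilating the noise dilates the radius, so we must fix its size. Set
$$\sigma(q)=(\det\Sigma_q)^{1/2d},\qquad R^*(B,\rho)=\sup_q\frac{R(q,B,\rho)}{\sigma(q)}.$$
For $X\sim q$ we have $\sigma(q)^2\le\frac1d\mathbb E|X|^2$, with equality for centered isotropic noise. Hence our upper bounds also hold under the variance normalization in the experiments of Yang et al.

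## 4 $L_p$ Wulff Crystals

The Wulff Crystal of Yang et al. has support function $\mathbb E|\langle\theta,y\rangle|$, where $y$ is a uniform vertex of $B$. We replace the first moment by the $p$-th, and optimize the law of $y$.

**Definition 4.1.** For $p\ge1$ and a probability measure $\mu$ on $B$, let $Z_p(\mu)$ be the convex set with support function
$$h_{Z_p(\mu)}(\theta)=\big(\mathbb E_{y\sim\mu}|\langle\theta,y\rangle|^p\big)^{1/p}.$$
An *$L_p$ Wulff Crystal* $W_p(B)$ is a set $Z_p(\mu)$ of largest volume. We put $\kappa_p(B)=d\,\mathrm{Vol}(W_p(B))^{1/d}$.

The volume is weakly continuous in $\mu$. So the maximum is attained, and is approached by finitely supported symmetric measures. Note also that $W_p(B)\subseteq B$.

**Proposition 4.2.** *The crystal can be chosen invariant under the linear symmetries of $B$. If these act transitively on the extreme points, the uniform measure on the extreme points is a maximizer.*

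Thus $W_1$ recovers the Wulff Crystal in the symmetric case. The body $W_2$ is an ellipsoid, and $W_p\to B$ as $p\to\infty$. For the $\ell_1$ ball, $W_p$ is a multiple of the $\ell_{p/(p-1)}$ ball. As the confidence rises, it passes from the cube through the Euclidean ball toward the cross-polytope.

**Theorem 4.3.** *Let $p\ge1$ and $q(x)\propto\exp(-\|x\|_{W_p(B)})$. Then $\sigma(q)\le C\kappa_p(B)$, and for all measurable $U$, all $v\in B$ and all $s\ge0$,*
$$q(U-sv)^{1/p}\le q(U)^{1/p}+s/p.\tag{1}$$
*Consequently $R(q,B,1-e^{-p})\ge p/8$, and*
$$R^*(B,1-e^{-p})\ge c\,\frac p{\kappa_p(B)}.$$

Maximality of the volume bounds the $p$-th moment of the score in every direction of $B$. The differential method of Yang et al. then gives (1). Appendix A contains the proof and the computations for Table 1.

When $B$ has an irreducible group of orthogonal symmetries, as in Table 1, the noise of an invariant crystal is isotropic. The theorem then holds under the variance normalization too.

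## 5 No-Go Results for Other Noise

**Theorem 5.1.** *For every symmetric convex body $B\subset\mathbb R^d$ and every $1\le p\le d$,*
$$R^*(B,1-e^{-p})\le C(1+\log p)^2\,\frac p{\kappa_p(B)}.$$

The difficulty is that a certificate says little about the noise. It gives $q(X+v)\ge e^{-p}q(X)$ with probability $1/2$, and it controls no derivative of $q$. The crystal, in contrast, depends on events of probability $e^{-p}$.

*Proof sketch.* Consider the largest correlation $\mathbb E\langle g,y\rangle$ between a test vector $g$ and a random point $y\in B$ that share $m$ nats of information. If the crystal is large, then at $m=p$ this correlation is large for every $g$ of high entropy. At $m=O(1)$ it is small, by a covariance bound.

Now suppose that the noise certifies $B$. We use it to resample a long sequence of points of $B$, nearly preserving their sum while forgetting most of the information about them. By convexity, an average of $n$ points is again a permitted perturbation, so only $O(p/n)$ nats per point survive. It follows that doubling $m$ adds little correlation, at every scale, provided we may condition $g$ slightly. There are $O(\log p)$ doublings. Appendix B gives the full proof. ∎

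A loss at each scale can really occur.

**Theorem 5.2.** *There are arbitrarily large $p$, with dimensions $d\ge p$ and symmetric convex bodies $B\subset\mathbb R^d$, such that*
$$R^*(B,1-e^{-p})\ge c\log p\cdot\frac p{\kappa_p(B)}.$$

The body is a random projection of the convex hull of a tree. The noise is a Gaussian that occasionally jumps to a point of a net of $B$. See Appendix C.

Yang et al. suggested that optimizing the shape of noise should also help in differential privacy. Call $q$ *$(\epsilon,\delta)$-private for $B$* if $q(U-v)\le e^\epsilon q(U)+\delta$ for all measurable $U$ and all $v\in B$.

**Corollary 5.3.** *Let $0<\epsilon\le1$, and suppose that $p=\log(\epsilon/\delta)$ lies in $[4,d]$. The infimum $\sigma^*$ of $\sigma(q)$ over such densities satisfies*
$$\frac{c\,\kappa_p(B)}{\epsilon\log^2p}\le\sigma^*\le\frac{C\,\kappa_p(B)}\epsilon.$$

**Discussion.** The restriction $p\le d$ is mild, since verifying confidence $1-e^{-p}$ by sampling takes about $e^p$ samples. Our results concern additive noise and certificates computed from $\rho$. They compare radii at equal confidence, and do not say which noise makes a given confidence easier to reach by training. We fix the generalized variance, where the Wulff theorem of Yang et al. fixes level-set volumes. We have not optimized the constants.

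## 6 Conclusion

The volume of the $L_p$ Wulff Crystal determines the best certified radius for every norm, up to a power of $\log\log\frac1{1-\rho}$. The worst-case power lies between $1$ and $2$, and we leave its exact value open.

## A The Crystals

We write $H$ for differential entropy and $I$ for mutual information, both in nats.

### A.1 Proof of Proposition 4.2

Let $\bar\mu$ be the average of $\mu$ over the compact group of symmetries of $B$. By Jensen's inequality, $Z_p(\bar\mu)$ contains the Minkowski average of the images of $Z_p(\mu)$. These images have equal volume, so Brunn–Minkowski gives $\mathrm{Vol}(Z_p(\bar\mu))\ge\mathrm{Vol}(Z_p(\mu))$.

For the second claim, take a finitely supported $\mu$ and split each atom into extreme points with that barycenter. This only enlarges $Z_p(\mu)$. Averaging over the group then yields the uniform measure. ∎

### A.2 Proof of Theorem 4.3

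Let $W=W_p(B)=Z_p(\mu)$ and $X\sim q$. Let $\xi(x)=\nabla\|x\|_W$, which exists almost everywhere.

**Lemma A.1.** *For every $v\in B$, $\ \mathbb E|\langle\xi(X),v\rangle|^p\le1$.*

*Proof.* For $0\le t\le1/2$, put $K_t=Z_p((1-t)\mu+t\delta_v)$. Then
$$\|x\|_{K_t}=\max_{h_W(\theta)=1}\frac{\langle x,\theta\rangle}{(1-t+t|\langle\theta,v\rangle|^p)^{1/p}}.$$
For almost every $x$, the maximizer at $t=0$ is unique and equals $\xi(x)$. By Danskin's envelope theorem, the right derivative at $t=0$ is
$$\tfrac1p\|x\|_W\big(1-|\langle\xi(x),v\rangle|^p\big).$$
The function $d!\,\mathrm{Vol}(K_t)=\int e^{-\|x\|_{K_t}}dx$ is largest at $t=0$. We may differentiate under the integral, because these norms are uniformly equivalent and differ from $\|x\|_W$ by $O(t\|x\|_W)$. This gives
$$\mathbb E\big[\|X\|_W(1-|\langle\xi(X),v\rangle|^p)\big]\ge0.$$
Finally, $\xi(X)$ depends only on the direction of $X$, which is independent of $\|X\|_W$. ∎

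Let $u(s)=q(U-sv)=\int_Uq(x-sv)\,dx$. By Hölder's inequality and the lemma,
$$u'(s)=\int_U\langle\xi(x-sv),v\rangle\,q(x-sv)\,dx\le u(s)^{1-1/p}.$$
Integrating gives (1). If $q(U)\le e^{-p}$ and $s\le p/8$, then $u(s)\le(e^{-1}+1/8)^p<1/2$.

For the size of $q$, write $X=\tau Y$, where $Y$ is uniform on $W$ and $\tau\sim\mathrm{Gamma}(d+1)$ is independent of it. Thus $\Sigma_q=(d+1)(d+2)\,\mathrm{Cov}(Y)$. The slicing theorem (Klartag and Lehec, 2025) states that $(\det\mathrm{Cov}\,Y)^{1/2d}\le C\,\mathrm{Vol}(W)^{1/d}$ whenever $Y$ is uniform on a convex body $W$. Hence $\sigma(q)\le C\kappa_p(B)$. ∎

### A.3 Volume Calculations for Standard Norms

**Lemma A.2.** *For a symmetric convex body $Z$ and a random vector $\xi$ of finite entropy,*
$$d\,\mathrm{Vol}(Z)^{1/d}\le Ce^{-H(\xi)/d}\,\mathbb Eh_Z(\xi).$$

*Proof.* Comparing $\xi$ with the density proportional to $e^{-th_Z}$ gives
$$H(\xi)\le t\,\mathbb Eh_Z(\xi)+\log\big(d!\,t^{-d}\,\mathrm{Vol}(Z^\circ)\big).$$
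Take $t=d/\mathbb Eh_Z(\xi)$, and apply the Blaschke–Santaló inequality in the form $(\mathrm{Vol}(Z)\mathrm{Vol}(Z^\circ))^{1/d}\le2\pi e/d$. ∎

**The $\ell_s$ balls.** Let $\xi$ be uniform on $[-1,1]^d$. The $L_p$ norm of $\langle\xi,y\rangle$ is at most $\|y\|_1$, and at most $C\sqrt p\,\|y\|_2$. For $\|y\|_s\le1$ it is therefore at most $Cp^{1-1/s}$ when $s\le2$, by interpolation, and at most $C\sqrt p\,d^{1/2-1/s}$ when $s\ge2$. By Jensen's inequality and Lemma A.2, the same bounds hold for $\kappa_p$.

Conversely, suppose $\mu$ is invariant under signed permutations, and let $Z=Z_p(\mu)$. Then $h_Z(\theta)\ge h_Z(\mathbf 1)\|\theta\|_1/d$, so $\kappa_p\ge2h_Z(\mathbf 1)$. Let $y$ have random signs on a random support of size $k$, scaled by $k^{-1/s}$. The choices $k=\lfloor p\rfloor$ for $s\le2$ and $k=d$ for $s\ge2$ match the upper bounds.

**The nuclear norm.** Here $d=n^2$. For a standard Gaussian matrix $\xi$ we have $\mathbb Eh_{W_p}(\xi)\le C\sqrt p$, and also $\mathbb Eh_{W_p}(\xi)\le\mathbb E\|\xi\|_{\rm op}\le2\sqrt n$.

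Conversely, let $y=ab^\top$ for independent uniform unit vectors $a,b$. By orthogonal invariance, $Z$ contains the operator norm ball scaled by $h_Z(\mathrm{Id})/n$. Here $h_Z(\mathrm{Id})\ge c\sqrt{\min(p,n)/n}$, and the operator norm ball has $\mathrm{Vol}^{1/d}\ge c/\sqrt n$. Thus $\kappa_p\asymp\sqrt{\min(p,n)}$.

## B Proof of Theorem 5.1

Since $\kappa_p$ scales linearly with $B$, we may assume
$$\mathcal G_q(e^{-p},v)\le\tfrac12\quad\text{for all }v\in B.\tag{2}$$
Put $J=\lceil\log_2p\rceil+1$, so that $2^{-J}\le1/(2p)$ and $J\le2p$. We must show that
$$\kappa_p(B)\le CJ^2p\,\sigma(q).\tag{3}$$
Assumption (2) is preserved when an invertible linear map is applied to both $q$ and $B$.

### B.1 Consequences of a Certificate

The set $\{u:q(u)<e^{-p}q(u-v)\}$ has $q$-measure at most $e^{-p}$. So (2) gives, for $X\sim q$ and $v\in B$,
$$\mathbb P\big[q(X+v)\ge e^{-p}q(X)\big]\ge\tfrac12.\tag{4}$$
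For a probability measure $\mu$ on $B$, write $\Sigma_\mu=\mathbb E_\mu yy^\top$.

**Lemma B.1.** *We have $\mathrm{Vol}(B)^{1/d}\le C\sigma(q)$. Moreover, for every such $\mu$,*
$$\det\big(\Sigma_q+dp^{-2}\Sigma_\mu\big)\le C^d\det\Sigma_q.$$

*Proof.* We may take $\Sigma_q=\mathrm{Id}$. Let $E$ be a subspace of dimension $\ell\ge1$. Let $X_E$ be the orthogonal projection of $X$ onto it, with density $q_E$. Applying (2) to cylinders shows that (4) holds for $q_E$ and $v\in B\cap E$.

With probability at least $7/8$, the vector $X_E$ lies in a fixed ball of radius $\sqrt{8\ell}$, whose volume is at most $C^\ell$. After enlarging $C$, we get $\mathbb P[q_E(X_E)<C^{-\ell}]\le1/4$. Therefore
$$\mathbb P\big[q_E(X_E+v)\ge e^{-p}C^{-\ell}\big]\ge\tfrac14\qquad(v\in B\cap E).\tag{5}$$
Since $\int_E\mathbb E\,q_E(X_E+v)\,dv=1$, it follows that $\mathrm{Vol}_\ell(B\cap E)\le4e^pC^\ell$. Taking $\ell=d\ge p$ proves the first claim.

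Let $[y_1,\dots,y_\ell]$ be the $\ell$-volume of the parallelepiped spanned by $y_1,\dots,y_\ell\in B$. Since $B$ contains $\mathrm{conv}\{\pm y_i\}$, this volume is at most $4e^p(C\ell)^\ell$. Split the vectors into at most $\ell/p+1$ groups of size at most $\lceil p\rceil$. The volume is at most the product of the volumes of the groups, so
$$[y_1,\dots,y_\ell]\le4e^p(Cp)^\ell.$$
By Cauchy–Binet, for independent $y_i\sim\mu$,
$$\det(\mathrm{Id}+t\Sigma_\mu)=\sum_{\ell=0}^d\frac{t^\ell}{\ell!}\,\mathbb E\big([y_1,\dots,y_\ell]^2\big)\le16\,e^{2p+C^2p^2t}.$$
Now take $t=d/p^2$. ∎

**Remark B.2.** Suppose $q$ has unit variance and its superlevel sets are centered cubes. The cube $\{q\ge e^{-p}C^{-d}\}$ has volume at most $e^pC^d$, and so has bounded side. Apply (5) with $v=Re_1$, and Chebyshev's inequality to $X_1$. This shows that the certified $\ell_1$ radius $R$ is $O(1)$.

Next we reduce the failure probability in (4). Let $\tilde q$ be the density of $\tilde X=X^{(1)}+\dots+X^{(J)}$, a sum of independent samples of $q$. Put $p'=p+\log(2pJ)$, and note that $p'+\log2\le4p$.

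**Lemma B.3.** *For $v\in B$, $\ \mathbb P[\tilde q(\tilde X+v)<e^{-p'}\tilde q(\tilde X)]\le1/p$.*

*Proof.* The event is $\{\tilde X+v\in U\}$, where $U=\{u:\tilde q(u)<e^{-p'}\tilde q(u-v)\}$ satisfies $\tilde q(U)\le e^{-p'}$. Let $A_i$ be the event in (4) for $X^{(i)}$. Restricted to $A_i$, the vector $X^{(i)}+v$ has a sub-probability density at most $e^pq$. Hence $\mathbb P[\tilde X+v\in U,\ A_i]\le e^p\tilde q(U)$.

The probability that no $A_i$ occurs is at most $2^{-J}$. The total is at most $Je^{p-p'}+2^{-J}\le1/p$. ∎

### B.2 Resampling

In this subsection and the next, $\mu$ is a finitely supported symmetric probability measure on $B$, and
$$M=J\Sigma_q+dp^{-2}\Sigma_\mu.\tag{6}$$

**Lemma B.4.** *Let $n,k$ be positive integers with $k\le d/p$, and let $N=nk$. There is a coupling of $\mathbf y,\mathbf y'$, each with law $\mu^{\otimes N}$, such that*
$$I(\mathbf y;\mathbf y')\le4kp\quad\text{and}\quad\mathbb E\,\Delta\Delta^\top\preceq8M,\qquad\text{where }\Delta=\frac1n\sum_{i=1}^N(y_i-y_i').$$

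*Proof.* Split $\mathbf y$ into $k$ groups $\omega_1,\dots,\omega_k$ of $n$ points each. The average $\bar\omega$ of a group lies in $B$. Call a pair $(x,\omega)$ *good* if $\tilde q(x+\bar\omega)\ge e^{-p'}\tilde q(x)$, and define
$$S(x,\omega)=\begin{cases}(\text{good},\ x+\bar\omega)&\text{if the pair is good},\\(\text{bad},\ x)&\text{otherwise.}\end{cases}$$

Start with $X_0\sim\tilde q$, independent of $\mathbf y$. At step $j$, compute $S_j=S(X_{j-1},\omega_j)$. Then, with fresh randomness, draw $(X_j,\omega_j')$ from $\tilde q\otimes\mu^{\otimes n}$ conditioned on $S=S_j$.

Each step preserves $\tilde q\otimes\mu^{\otimes n}$. By induction, $\omega_1',\dots,\omega_j',X_j$ are independent and $X_j\sim\tilde q$. In particular $\mathbf y'=(\omega_1',\dots,\omega_k')$ has the required law.

*Information.* Given $\omega_j$, the variable $S_j$ has density at most $e^{p'}\tilde q$ on each of the two copies of $\mathbb R^d$. Comparing with the probability measure that has density $\tilde q/2$ on each copy gives
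$$I(\omega_j;S_j)\le p'+\log2\le4p.$$
Let $I_j=I(\omega_{\le j};\omega'_{\le j},X_j)$, with $I_0=0$. By data processing and the chain rule,
$$I_j\le I(\omega_j;\omega'_{<j},S_j)+I(\omega_{<j};\omega'_{<j},S_j\mid\omega_j).$$
The first term equals $I(\omega_j;S_j)$, because $\omega'_{<j}$ is independent of $(X_{j-1},\omega_j)$. The second is at most $I_{j-1}$, because $\omega_j$ is independent of the past and $S_j$ is a function of $(X_{j-1},\omega_j)$. So $I_k\le4kp$.

*Displacement.* A good step has $\bar\omega_j-\bar\omega_j'=X_j-X_{j-1}$, and a bad step has $X_j=X_{j-1}$. Thus
$$\Delta=X_k-X_0+\sum_{j=1}^k\zeta_j,\qquad\zeta_j=(\bar\omega_j-\bar\omega_j')\,\mathbf 1\{\text{step }j\text{ is bad}\}.$$
Given the past and that step $j$ is bad, $\omega_j$ and $\omega_j'$ have the same law. So the $\zeta_j$ are martingale differences. By Lemma B.3, applied conditionally on $\omega_j$, every $\theta$ satisfies
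$$\mathbb E\langle\theta,\zeta_j\rangle^2\le4\,\mathbb E\big[\langle\theta,\bar\omega_j\rangle^2\,\mathbf 1\{\text{bad}\}\big]\le\tfrac4p\,\theta^\top\Sigma_\mu\theta.$$
Also $\mathbb E\langle\theta,X_k-X_0\rangle^2\le4J\,\theta^\top\Sigma_q\theta$. Since $k\le d/p$, we obtain $\mathbb E\langle\theta,\Delta\rangle^2\le8\,\theta^\top M\theta$. ∎

### B.3 Doubling the Information

Let $\gamma$ be the standard Gaussian measure, and write $\mathrm{KL}(\pi)$ for relative entropy with respect to $\gamma$. We consider only laws $\pi$ with $\mathrm{KL}(\pi)<\infty$. These have finite entropy and finite second moment. Define the *width*
$$w_{\pi,\mu}(m)=\sup\{\mathbb E\langle g,y\rangle:\ g\sim\pi,\ y\sim\mu,\ I(g;y)\le m\}.$$
It is nonnegative. Since $\mathbb Ey=0$, it does not change when $\pi$ is translated.

**Lemma B.5.** *Suppose that $d\ge Jp$ and $M=\mathrm{Id}$. Then some $\pi$ satisfies*
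$$\mathrm{KL}(\pi)\le50d\quad\text{and}\quad w_{\pi,\mu}(p)\le50J^{3/2}p.$$

*Proof.* Set
$$k=\Big\lfloor\frac d{Jp}\Big\rfloor,\qquad D=4kp,\qquad\lambda=\frac{J^{3/2}p}d,$$
$$F(m)=\inf_\pi\big[w_{\pi,\mu}(m)+\lambda\,\mathrm{KL}(\pi)\big].$$
We claim that for every positive integer $n$, with $m=4p/n$,
$$F(2m)\le F(m)+4\lambda D+\frac{8d}{\lambda k^2}.\tag{7}$$

If $\pi$ has mean $b$, centering it lowers $\mathrm{KL}(\pi)$ by $|b|^2/2$. Hence
$$w_{\pi,\mu}(2m)\ge F(2m)-\lambda\,\mathrm{KL}(\pi)+\tfrac\lambda2|b|^2.\tag{8}$$

*A correlated sequence.* Fix $\pi$ and $\eta>0$, and let $g\sim\pi$. We construct $y_1,y_2,\dots$ in turn. Given $y_{<i}$, which takes finitely many values, let $\pi_i$ be the conditional law of $g$. Draw $y_i$ according to a coupling of $\pi_i$ and $\mu$ that has information at most $2m$ and correlation at least $w_{\pi_i,\mu}(2m)-\eta$.

The law of $y_i$ given $y_{<i}$ is always $\mu$, so the $y_i$ are independent. Moreover,
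$$\mathbb E\,\mathrm{KL}(\pi_i)=\mathrm{KL}(\pi)+I(g;y_{<i})\le\mathrm{KL}(\pi)+2m(i-1).$$

Put $N=nk$, so that $Nm=D$. For $t\ge0$, let $a_t=\mathbb E\big|\mathbb E[g\mid y_{\le tN}]\big|^2$. These numbers are bounded by $\mathbb E|g|^2$. For $t\ge1$, consider the block of indices $(t-1)N<i\le tN$. In this block, the mean of $\pi_i$ has expected squared length at least $a_{t-1}$. So (8) gives
$$\frac1N\sum_i\mathbb E\langle g,y_i\rangle\ge F(2m)-\eta-\lambda\,\mathrm{KL}(\pi)-2\lambda tD+\tfrac\lambda2a_{t-1}.\tag{9}$$

*Resampling the block.* Apply Lemma B.4 to this block $\mathbf y$, with fresh randomness. The $y_i'$ are independent, and $g\to\mathbf y\to\mathbf y'$ is a Markov chain. Therefore
$$\sum_iI(g;y_i')\le I(g;\mathbf y')\le I(\mathbf y;\mathbf y')\le D.$$
For an independent uniform index $\iota$ in the block, $y_\iota'$ thus has law $\mu$ and satisfies $I(g;y_\iota')\le m$. This shows that
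$$\frac1N\sum_i\mathbb E\langle g,y_i'\rangle\le w_{\pi,\mu}(m).\tag{10}$$

The averages of $\mathbf y$ and $\mathbf y'$ differ by $\Delta/k$, and $\mathbb E|\Delta|^2\le8d$. Given $y_{\le tN}$, the vectors $\Delta$ and $g$ are independent. Hence
$$\frac1k\,\mathbb E\langle g,\Delta\rangle=\frac1k\,\mathbb E\big\langle\mathbb E[g\mid y_{\le tN}],\Delta\big\rangle\le\tfrac\lambda4a_t+\frac{8d}{\lambda k^2}.\tag{11}$$

Combining (9)–(11),
$$F(2m)-\eta\le w_{\pi,\mu}(m)+\lambda\,\mathrm{KL}(\pi)+2\lambda tD+\frac{8d}{\lambda k^2}+\tfrac\lambda4(a_t-2a_{t-1}).$$
Average over $t\ge1$ with weights $2^{-t}$. We have $\sum_tt2^{-t}=2$, and $\sum_t2^{-t}(a_t-2a_{t-1})=-a_0\le0$. Letting $\eta\to0$ and taking the infimum over $\pi$ proves (7).

*Iteration.* Since $d/(2Jp)\le k\le d/(Jp)$, the increment in (7) is at most $48\sqrt J\,p$. Use (7) for $m=p/2,\dots,p/2^J$. The last of these values is at most $1/2$, so
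$$F(p)\le w_{\gamma,\mu}(1/2)+48J^{3/2}p.$$
If $g\sim\gamma$, then $\mathbb E|\mathbb E[g\mid y]|^2\le2I(g;y)$, because a law with mean $b$ has $\mathrm{KL}\ge|b|^2/2$. Also $M=\mathrm{Id}$ implies $\mathbb E_\mu|y|^2\le p^2$. By Cauchy–Schwarz, $w_{\gamma,\mu}(1/2)\le p$.

Thus $F(p)\le49J^{3/2}p$, and a near-minimizer $\pi$ has both required properties. ∎

### B.4 From Width to Volume

**Lemma B.6.** *Let $\nu$ be a symmetric probability measure whose support is finite and spans $\mathbb R^d$. There is a symmetric probability measure $\mu$ with the same support such that every $\pi$ with finite entropy and finite second moment satisfies*
$$d\,\mathrm{Vol}(Z_p(\nu))^{1/d}\le Ce^{-H(\pi)/d}\,w_{\pi,\mu}(p).\tag{12}$$

*Proof.* Let $\Lambda(\theta)=\log\mathbb E_\nu e^{\langle\theta,y\rangle}$. This function is smooth, even, convex and nonnegative. It has bounded gradient and grows linearly. Let $\xi$ have density $f\propto e^{-(d/p)\Lambda}$. Given $\xi$, draw $y$ from the tilted measure $e^{\langle\xi,y\rangle-\Lambda(\xi)}\nu$. Define $\mu$ to be the marginal law of $y$.

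Integration by parts gives $\mathbb E\langle\xi,\nabla\Lambda(\xi)\rangle=p$. Comparing the tilted measures with $\nu$, we get
$$0\le I(\xi;y)\le\mathbb E\big[\langle\xi,\nabla\Lambda(\xi)\rangle-\Lambda(\xi)\big]=p-\mathbb E\Lambda(\xi).$$
So both $I(\xi;y)$ and $\mathbb E\Lambda(\xi)$ are at most $p$.

Write $Z=Z_p(\nu)$. The inequality $|x|^p\le(p/e)^pe^{|x|}$ gives $h_Z^p\le2(p/e)^pe^\Lambda$. Hence $h_Z\le2p$ on $\{\Lambda\le p\}$. By convexity and $\Lambda(0)=0$, it follows that $h_Z\le2\max(p,\Lambda)$ everywhere. So $\mathbb Eh_Z(\xi)\le4p$, and Lemma A.2 yields
$$d\,\mathrm{Vol}(Z)^{1/d}\le Cp\,e^{-H(\xi)/d}.\tag{13}$$

By Brenier's theorem, there is a convex $\varphi$ such that $g=\nabla\varphi(\xi)$ has law $\pi$. Its Alexandrov Hessian satisfies $f=\pi(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere (McCann, 1997). Thus
$$\mathbb E\log\det\nabla^2\varphi(\xi)=H(\pi)-H(\xi).$$
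Since $I(g;y)\le p$ and $\mathbb E[y\mid\xi]=\nabla\Lambda(\xi)$,
$$w_{\pi,\mu}(p)\ge\mathbb E\langle g,y\rangle=-\frac pd\int\langle\nabla\varphi,\nabla f\rangle\ge\frac pd\,\mathbb E\operatorname{tr}\nabla^2\varphi(\xi)\ge p\,e^{(H(\pi)-H(\xi))/d}.$$
The second inequality holds because the distributional Laplacian of a convex function dominates its pointwise Laplacian. Cutoffs can be removed there since $\mathbb E|g|<\infty$ and $|\nabla f|/f$ is bounded. The last inequality is AM–GM followed by Jensen. Combining this with (13) proves the lemma. ∎

### B.5 Completing the Proof

If $d<Jp$, then Lemma B.1 gives $\kappa_p(B)\le d\,\mathrm{Vol}(B)^{1/d}\le CJp\,\sigma(q)$, which implies (3).

Otherwise, let $\nu$ be any finitely supported, symmetric, spanning probability measure on $B$. Take $\mu$ from Lemma B.6, and define $M$ by (6). Apply $M^{-1/2}$ to $B$, $q$, $\nu$ and $\mu$. Inequality (12) is preserved, as one sees by applying $M^{1/2}$ to $g$.

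In the new coordinates, Lemma B.5 supplies a law $\pi$ with $H(\pi)\ge-\mathrm{KL}(\pi)\ge-50d$ and $w_{\pi,\mu}(p)\le50J^{3/2}p$. Insert it into (12) and return to the original coordinates:
$$d\,\mathrm{Vol}(Z_p(\nu))^{1/d}\le CJ^{3/2}p\,(\det M)^{1/2d}.$$
By Lemma B.1, $(\det M)^{1/2d}\le C\sqrt J\,\sigma(q)$. Taking the supremum over $\nu$ proves (3). ∎

## C Proof of Theorem 5.2

We start from a tree of the kind commonly used to show that Sudakov's inequality can lose a logarithm. What we need is that its whole convex hull has a small net.

**The tree.** Let $L$ be a large integer. Put $P=4^L$, $d=P^2$, and $m_j=2^{L+j}$ for $1\le j\le L$. Take a rooted tree of depth $L$ in which each node at depth $j-1$ has $2^{m_j}$ children. There are at most $4^{m_j}$ nodes at depth $j$, and so at most $4^P$ leaves.

Assign orthonormal vectors $e_u$ to the non-root nodes, and write $m_u=m_j$ when $u$ has depth $j$. For a leaf $\ell$, summing over the non-root nodes on its path, set
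$$t_\ell=\sum_{u\preceq\ell}\frac P{\sqrt{m_u}}\,e_u,\qquad T=\mathrm{conv}\{\pm t_\ell\}.$$
Since $m_1=2\sqrt P$, we have $|t_\ell|\le P^{3/4}$.

**Lemma C.1.** *The set $T$ has a $4\sqrt P$-net $\mathcal N\subset T$ of size at most $e^{5P}$.*

*Proof.* Write $x\in T$ as $\sum_\ell\alpha_\ell s_\ell t_\ell$, where $\alpha$ is a probability vector and $|s_\ell|\le1$. Let $\alpha_u$ be the mass of the leaves below $u$. Then $|x_u|\le\alpha_uP/\sqrt{m_u}$.

Call $u$ *heavy* if $\alpha_u/m_u\ge1/P$, and *light* otherwise. Along any path, $\alpha_u/m_u$ falls by a factor of at least two at each step. Summing geometric series along the path of a random leaf $\ell\sim\alpha$ gives
$$\sum_{u\text{ heavy}}m_u=\mathbb E\sum_{u\preceq\ell,\ u\text{ heavy}}\frac{m_u}{\alpha_u}\le2P,$$
$$\sum_{u\text{ light}}x_u^2\le P^2\,\mathbb E\sum_{u\preceq\ell,\ u\text{ light}}\frac{\alpha_u}{m_u}\le2P.$$

Set the light coordinates to zero. Round each heavy coordinate toward zero to an integer multiple of $\sqrt{m_u}$. The resulting vector $z$ satisfies $|x-z|\le2\sqrt P$ and $\sum_{z_u\ne0}m_u\le2P$. Each coordinate has at most $2P$ possible nonzero values. The number of possible $z$ is therefore at most
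$$8^{2P}\prod_u(1+2P\,8^{-m_u})\le8^{2P}\exp\Big(2P\sum_j2^{-m_j}\Big)\le e^{5P}.$$
For each $z$ that occurs, put into $\mathcal N$ one point of $T$ that rounds to it. ∎

**The body.** Let $\Gamma$ map the span of the $e_u$ to $\mathbb R^d$, with independent $N(0,1/d)$ entries. Set $B=\Gamma T$. For a compact symmetric set $A$, the Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathbb E\sup_{x\in A}|\Gamma x|\le\sup_{x\in A}|x|+d^{-1/2}\,\mathbb E\sup_{x\in A}\langle G,x\rangle,$$
where $G$ is standard Gaussian. For $A=T$ the last expectation is at most $CP^{5/4}$, as it is the expected maximum of at most $2\cdot4^P$ Gaussians of variance at most $P^{3/2}$.

Apply the inequality to $T$ and to $\{x\in2T:|x|\le4\sqrt P\}$. By Markov's inequality, with probability at least $1/2$ both of the following hold:

- **(a)** Every point of $B$ has length at most $CP^{3/4}$.
- **(b)** Every point of $B$ is within $C\sqrt P$ of $\Gamma\mathcal N$.

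Now fix a unit vector $\theta$. The variables $G_u=\sqrt d\,\langle\theta,\Gamma e_u\rangle$ are independent standard Gaussians. For large $m$ we have $2^m\,\mathbb P[G_u\ge\sqrt m]\ge e^{m/10}$. So, except with probability $L\exp(-e^{\sqrt P/5})$, we can descend from the root to a leaf, always choosing a child with $G_u\ge\sqrt{m_u}$. That leaf satisfies
$$\langle\theta,\Gamma t_\ell\rangle\ge LP/\sqrt d=L.$$
Take a union bound over a $1/P$-net of the unit sphere, of size at most $(3P)^d$, and use (a) to pass to all directions. For large $L$, we can thus fix $\Gamma$ satisfying (a), (b), and:

- **(c)** $B$ contains the Euclidean ball of radius $L/2$.

**The noise.** Let $q$ be the density of $X=G+Y$, where $G$ is standard Gaussian in $\mathbb R^d$. Independently of $G$, the vector $Y$ is zero with probability $3/4$, and is otherwise uniform on $\Gamma\mathcal N$. By (a), $\mathbb E|X|^2\le2d$ for large $L$, so $\sigma(q)\le\sqrt2$.

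Let $p=A_0P$ for a large universal constant $A_0$. Then $p\le d$ for large $L$. Suppose that $q(U)\le e^{-p}$. Every $a\in\Gamma\mathcal N$ then satisfies $\mathbb P[G+a\in U]\le4e^{5P-p}$. Given $v\in B$, choose $a$ by (b). Cauchy–Schwarz gives
$$\mathbb P[G+v\in U]\le e^{|v-a|^2/2}\,\mathbb P[G+a\in U]^{1/2}\le\tfrac14,$$
once $A_0$ is large enough. Hence $q(U-v)\le\frac34\cdot\frac14+\frac14<\frac12$. It follows that
$$R^*(B,1-e^{-p})\ge1/\sqrt2.$$

**The crystal.** Let $\mu$ be uniform on the points $\Gamma t_\ell$. There are at most $4^P\le e^p$ of them, so $Z_p(\mu)\supseteq e^{-1}B$. By (c), $\kappa_p(B)\ge cL\sqrt d=cLP$. Thus $p/\kappa_p(B)\le C/L$. Since $L\asymp\log p$, the theorem follows. ∎

## D Proof of Corollary 5.3

For the upper bound, take $q$ from Theorem 4.3. Put $\tau=\epsilon/(2p)$ and $s=\epsilon/(2e)$. By (1) and the convexity of $x\mapsto x^p$, every $v\in B$ satisfies
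$$q(U-sv)\le(1-\tau)^{1-p}q(U)+\tau^{1-p}(s/p)^p\le e^\epsilon q(U)+\tau e^{-p}.$$
Since $\tau e^{-p}\le\delta$, dilating $q$ by $1/s$ gives a private noise of size at most $C\kappa_p(B)/\epsilon$.

For the lower bound, let $q$ be private, and put $n=\lfloor p/(4\epsilon)\rfloor\ge p/(8\epsilon)$. If $q(U)\le e^{-p}$ and $v\in B$, applying the privacy inequality $n$ times gives
$$q(U-nv)\le e^{n\epsilon}\big(q(U)+\delta/\epsilon\big)\le2e^{-3p/4}<\tfrac12.$$
So $R(q,B,1-e^{-p})\ge p/(8\epsilon)$, and Theorem 5.1 gives the stated bound on $\sigma(q)$. ∎
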